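# On data-driven optimization with many samples of unequal size: the exact effective sample size of the relative entropy approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic programs whose costs are observed through $n$ mutually independent samples of fixed sizes $T_1,\dots,T_n\ge 2$. The loss is continuous on a compact support and, unless stated otherwise, additive across the samples. We predict the expected loss of a decision by its worst case over all distributions whose weighted sum of relative entropies from the empirical marginals is at most $s$. We prove that if a sample of size $T$ is given the weight $\theta_T T$, for an explicit number $\theta_T$, then the expected loss is underestimated with probability at most $e^{-s}$, whatever the number of samples and the supports. For every $T$, no larger weight has this property. The loss in sample size, $T-\theta_TT$, is at most $\sqrt T$ and is asymptotic to $\sqrt{T/\mathrm e}$. For each nominal distribution, the resulting rule is the least conservative one with this guarantee, up to a factor that tends to one as $s$ and the smallest sample size grow, uniformly in $n$. The same holds for the choice of a decision from a finite set $X$ when $\ln|X|=o(s)$. A penalized form of the rule with a fixed multiplier keeps the guarantee for every continuous loss of independent components. For binary linear problems, the prescription can be approximated with a logarithmic number of nominal problems.

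## 1. Introduction

This paper concerns stochastic programs of the form

$$\min_{\mathbf x\in X} f(\mathbf x,\mathbf Q^*):=\mathbb E\{\gamma(\mathbf c,\mathbf x)\},\tag{1}$$

where the marginal distributions $\mathbf Q^*=(Q_1^*,\dots,Q_n^*)$ of the cost vector $\mathbf c$ are unknown and component $a$ has been observed $T_a$ times. A typical instance is a shortest path problem with a separate record of travel times for each arc. There may be thousands of arcs and only a few dozen observations per arc.

The decision-maker needs a decision and an upper estimate of its expected loss. The estimate may fail with probability at most $e^{-s}$, and subject to this it should be as small as possible.

### 1.1. Related literature

Van Parys, Mohajerin Esfahani and Kuhn [1] showed that, for complete data, distributionally robust optimization (DRO) over a relative entropy ball is the least conservative way to obtain a given exponential decay rate of the failure probability. Sutter, Van Parys and Kuhn [2] extended this principle to other data models. In both papers the model is fixed and the sample size tends to infinity.

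Ketkov and Shilov [3] posed the problem for samples of unequal size and a linear mixed-integer model. They place a separate ball around each empirical marginal $\hat Q_a$. Their rule needs no independence between the samples, satisfies a finite sample guarantee and is optimal in a weak asymptotic sense. Its radii depend on $n$ and on the cardinalities of the supports, and it charges every component its own worst case.

If the samples are independent, the principle of [2] leads instead to one budget shared by all components:

$$\sup\Big\{f(\mathbf x,\mathbf Q):\ \sum_{a=1}^n T_a\,D(\hat Q_a\Vert Q_a)\le s\Big\}.\tag{2}$$

This is essentially the multi-sample empirical likelihood bound [4, 5]. For fixed $n$, Wilks' theorem suggests that the radius need not depend on $n$. However, each sample brings its own nuisance parameters, so for large $n$ we are in the situation of Neyman and Scott [6]. The finite sample bounds that we know for sums of relative entropies control all the means, or all the distributions, at once, and their thresholds grow at least linearly in $n$ [7, 8, 9]. Sequential tests for stratified means are developed in [10].

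The closest result is due to Ming, Ramdas, Shen, Wang and Waudby-Smith [11]. Settling a conjecture of Wang and Zhao, they prove that for $n=1$ the bound (2) fails with probability at most $e^{-s}$. See also [12] for the sharper one-sample interval of Gaffke. The inequality of [11] allows unequal means, so it can be applied to the pooled observations of several samples. Pooling, however, counts the differences between the means of the samples as noise, and it does not calibrate (2).

### 1.2. Our approach and contribution

We address three questions.

- **Q1.** Can (2) be calibrated at finite sample sizes, with a radius that depends neither on $n$ nor on the supports?
- **Q2.** Is the calibrated rule optimal when $n$ is much larger than the sample sizes?
- **Q3.** Does the guarantee extend to nonadditive losses, and can the rule be computed with a solver for the nominal problem?

Throughout, the samples are mutually independent, their sizes are fixed in advance, and the loss is continuous on a compact support.

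For additive losses, **Q1** has an exact answer. For $T\ge2$ put

$$L_T:=\sqrt T+\tfrac12\ln T-(T-1)\ln\big(1+T^{-1/2}\big),$$

and let $\theta_T$ be the positive root of

$$1-\theta=e^{-\theta L_T}.\tag{3}$$

Replace each weight $T_a$ in (2) by the *effective sample size* $\theta_{T_a}T_a$. Then the bound for a fixed decision fails with probability at most $e^{-s}$, for all $n$, $s$ and $\mathbf Q^*$. If all sizes equal $T$ and any larger weight is used, the guarantee is false for large $n$, even up to a subexponential factor (Theorem 2).

| $T$ | 2 | 5 | 10 | 25 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $\theta_TT$ | 0.6 | 3.1 | 7.4 | 21.2 | 93.0 | 979.6 |

*Table 1. Effective sample sizes, rounded down.*

For **Q2**, again with additive losses, we compare the rule with all rules that have the same guarantee, including rules tailored to the nominal distribution. The expected excess of our estimate over the true value is within a factor $1+o(1)$ of the smallest possible as $s$ and $\min_aT_a$ grow. The $o(1)$ term does not depend on $n$, the supports or $\mathbf Q^*$. For prescriptions we require $\ln|X|=o(s)$ (Theorem 3).

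For **Q3**, we show that a penalized form of the rule, with a multiplier fixed in advance, keeps the guarantee $e^{-s}$ for every continuous loss of independent components (Theorem 4). The constrained form does not. For binary linear problems we reduce the prescription, up to a chosen tolerance, to a short sequence of nominal problems (Proposition 2).

The main new ingredient is a sharp exponential inequality for one sample (Theorem 1). It is an infimum-convolution inequality in the sense of Maurey [13], and we tensorize it by his argument. To optimize the multiplier at no cost we use a demimartingale maximal inequality [14]. The idea of applying such an inequality to a tuning parameter comes from [11], although our process is different.

The paper is organized as follows.

- Section 2 states the model and the prediction and prescription problems.
- Section 3 proves the guarantee, its sharpness and the optimality of the rule.
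- Section 4 treats computation and gives a comparison with the component-wise rule.
- Section 5 concludes. Two elementary calculations are placed in the appendix.

**Notation.** Vectors are bold, $\mathcal A=\{1,\dots,n\}$, $T_{\min}=\min_aT_a$ and $u^+=\max\{u,0\}$. The relative entropy is $D(P\Vert Q)=\mathbb E_P\{\ln(dP/dQ)\}$, with value $+\infty$ unless $P\ll Q$. Monotonicity of a function of several variables is meant coordinatewise.

## 2. Problem formulation

### 2.1. Modeling assumptions and terminology

We use the following assumptions.

- **A1.** For each $a\in\mathcal A$, the observations $\hat c_{a,1},\dots,\hat c_{a,T_a}$ are i.i.d. from an unknown distribution $Q_a^*$ on a known compact subset $\mathcal S_a$ of a Euclidean space. The sizes $T_a\ge2$ are deterministic, and the $n$ samples are mutually independent.
- **A2.** The loss is additive: $f(\mathbf x,\mathbf Q)=\sum_a\mathbb E_{Q_a}\{\gamma_a(c_a,\mathbf x)\}$, where each $\gamma_a(\cdot,\mathbf x)$ is continuous.
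- **A3.** The set $X$ is finite.

Assumption **A2** is relaxed in Section 3.3, and **A3** is needed only for prescriptions. The symbol $\mathbf Q=(Q_1,\dots,Q_n)$ ranges over all vectors of distributions on $\mathcal S_1,\dots,\mathcal S_n$, and $\hat Q_a$ is the empirical distribution of sample $a$.

**Example 1 (Two sources of incomplete data).** The linear model of [3] corresponds to $\gamma_a=c_ax_a$. It satisfies **A1** if the components are independent, or if they are measured on different occasions.

Dependent components observed together can also be handled. Suppose that i.i.d. cost vectors $\boldsymbol\xi$ with an arbitrary compactly supported law are observed partially, and that the coordinates revealed in each record are fixed in advance. Group the records by their set $I_a$ of revealed coordinates, and keep the groups with at least two records. If these sets cover all coordinates, fix shares $\omega_{a,i}\ge0$ with $\sum_{a:\,i\in I_a}\omega_{a,i}=1$. Then **A1** and **A2** hold for the loss $\boldsymbol\xi^\top\mathbf x$ with $c_a=(\xi_i)_{i\in I_a}$ and $\gamma_a=\sum_{i\in I_a}\omega_{a,i}\xi_ix_i$. $\square$

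**Definition 1 (Rules).** A *prescription rule* is a pair $(\hat{\mathbf x},\hat v)\in X\times\mathbb R$ that is a measurable, possibly randomized function of the data. A *prediction rule* for a decision $\mathbf x$ is a prescription rule for the set $X=\{\mathbf x\}$.

**Definition 2 (Disappointment and conservatism).** The *out-of-sample disappointment* of a rule is $\Pr_{\mathbf Q^*}\{f(\hat{\mathbf x},\mathbf Q^*)>\hat v\}$. With $f^*:=\min_{\mathbf x\in X}f(\mathbf x,\mathbf Q^*)$, its *conservatism* is

$$\mathcal C(\hat v):=\mathbb E_{\mathbf Q^*}\{(\hat v-f^*)^+\}.$$

### 2.2. Prediction and prescription problems

Fix $s>0$. We call a rule *feasible* if it satisfies the finite sample guarantee

$$\Pr\nolimits_{\mathbf Q}\{f(\hat{\mathbf x},\mathbf Q)>\hat v\}\le e^{-s}\qquad\text{for all }\mathbf Q.\tag{FG}$$

The *prescription problem* is to find a feasible rule that makes $\mathcal C$ as small as possible for all $\mathbf Q^*$ simultaneously. The *prediction problem* is the case $|X|=1$. These are finite sample counterparts of the problems in [1, 3], and the choice $s=rT_{\min}$ gives the decay rate $r$ required there.

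In (FG) the distributions $Q_a$ vary freely. For overlapping sets $I_a$ in Example 1, our guarantees therefore apply in full, but our optimality result does not cover rules that exploit the overlaps.

## 3. Solution techniques

We first record the size of the constant in (3). The proof is in the appendix.

**Lemma 1.** *For $T\ge2$, equation (3) has a unique positive root $\theta_T$, and $e^{-\theta L_T}>1-\theta$ for all $\theta>\theta_T$. Moreover, $1-T^{-1/2}\le\theta_T<1$, and $1-\theta_T\sim(\mathrm eT)^{-1/2}$ as $T\to\infty$.*

Set $\nu_a:=\theta_{T_a}T_a$ and $\mathcal D(\mathbf Q):=\sum_a\nu_aD(\hat Q_a\Vert Q_a)$. For $s,\lambda>0$ we define a constrained and a penalized prediction rule:

$$\hat f_s(\mathbf x):=\sup\{f(\mathbf x,\mathbf Q):\mathcal D(\mathbf Q)\le s\},\qquad
\hat f_{s,\lambda}(\mathbf x):=\sup_{\mathbf Q}\Big\{f(\mathbf x,\mathbf Q)+\frac{s-\mathcal D(\mathbf Q)}{\lambda}\Big\}.\tag{4}$$

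### 3.1. Properties of the prediction rule

#### 3.1.1. Dual reformulation

For $\mathbf y\in\mathbb R_+^T$ define

$$\Psi(\mathbf y):=\max_{\beta\ge0}\Big\{T(1-\beta)+\sum_{j=1}^T\ln(\beta+y_j)\Big\},\tag{5}$$

where $T$ is always the length of the argument. The maximizer $\beta(\mathbf y)$ is the smallest $\beta\ge0$ with $\sum_j(\beta+y_j)^{-1}\le T$. It is therefore nonincreasing in $\mathbf y$ and 1-Lipschitz in the maximum norm. The numbers $w_j(\mathbf y):=1/(\beta(\mathbf y)+y_j)$ satisfy

$$\sum_jw_j\le T,\qquad \beta\sum_jw_j=\beta T,\qquad \sum_jw_jy_j=T(1-\beta).\tag{6}$$

The inequality $wz-\ln w\ge1+\ln z$, applied with $z=\beta(\mathbf y)+y_j$, gives

$$\Psi(\mathbf y)=\min\Big\{\sum_j(w_jy_j-\ln w_j):\ \mathbf w>0,\ \sum_jw_j\le T\Big\},\tag{7}$$

with minimizer $\mathbf w(\mathbf y)$. Since this minimizer is continuous, $\Psi$ is continuously differentiable with gradient $\mathbf w(\mathbf y)$. We note two consequences.

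- Taking $\mathbf w=\mathbf 1$ in (7) gives $\Psi(\mathbf y)\le\sum_jy_j$.
- The function $\Psi$ is nondecreasing. It is also supermodular, because $w_j$ is nondecreasing in $y_i$ for $i\ne j$.

Fix $\mathbf x$. Let $\bar\gamma_a:=\max_{c\in\mathcal S_a}\gamma_a(c,\mathbf x)$ and $Y_{a,j}:=\bar\gamma_a-\gamma_a(\hat c_{a,j},\mathbf x)\ge0$, and put

$$\Phi(\lambda):=\sum_a\frac{\nu_a}{T_a}\,\Psi\Big(\frac{\lambda\mathbf Y_a}{\nu_a}\Big).$$

The next result is a version of the standard duality for relative entropy balls [1, 15].

**Proposition 1.** *Under **A1** and **A2**, and for arbitrary positive weights $\nu_a$,*

$$\hat f_{s,\lambda}(\mathbf x)=\sum_a\bar\gamma_a+\frac{s-\Phi(\lambda)}\lambda,\qquad \hat f_s(\mathbf x)=\inf_{\lambda>0}\hat f_{s,\lambda}(\mathbf x).\tag{8}$$

*Proof.* Consider one sample and drop the index $a$. Let $h$ be continuous on $\mathcal S$ with minimum zero, and write $\mathbf h=(h(\hat c_j))_{j\le T}$. We claim that

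$$\min_Q\{\mathbb E_Qh+\nu D(\hat Q\Vert Q)\}=\frac\nu T\,\Psi(\mathbf h/\nu).\tag{9}$$

If the divergence is finite, set $w_j=Q(\{\hat c_j\})/\hat Q(\{\hat c_j\})$. Then $\sum_jw_j\le T$, $\ TD(\hat Q\Vert Q)=-\sum_j\ln w_j$ and $T\,\mathbb E_Qh\ge\sum_jw_jh(\hat c_j)$. So (7) gives the inequality $\ge$ in (9). Equality is attained by placing mass $w_j(\mathbf h/\nu)/T$ at each $\hat c_j$ and the remaining mass at a fixed zero of $h$.

Applying (9) to $h=\lambda(\bar\gamma_a-\gamma_a)$ for each $a$ gives the first identity in (8). The second is Lagrangian duality: $f$ is bounded and affine, $\mathcal D$ is convex, and $\mathcal D(\hat{\mathbf Q})=0<s$. $\square$

#### 3.1.2. A sharp inequality for one sample

**Theorem 1.** *Let $T\ge2$, and let $Y_1,\dots,Y_T$ be i.i.d., nonnegative and bounded, with mean $\mu$. Then*

$$\mathbb E\,e^{\theta_T\Psi(\mathbf Y)}\le e^{\theta_TT\mu}.\tag{10}$$

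*Consequently, if $\hat Q$ is the empirical distribution of $T$ independent observations from a distribution $Q^*$ on a compact set, and $h$ is continuous on that set, then*

$$\mathbb E\exp\Big(\min_Q\{\mathbb E_Qh+\theta_TT\,D(\hat Q\Vert Q)\}\Big)\le\exp(\mathbb E_{Q^*}h).\tag{11}$$

The function $F:=e^{\theta_T\Psi}$ is not concave in each variable, so Jensen's inequality does not apply. We show that it nevertheless lies below its tangent when the *largest* variable is decreased. We then contract the distribution to its mean in a way that uses only this fact.

*Proof.* Write $\theta=\theta_T$.

**Step 1.** For $u\in[0,1]$ let

$$H(u):=\Psi(1-u,1,\dots,1)-T=\max_{b\ge0}\{-Tb+(T-1)\ln(1+b)+\ln(1+b-u)\}.$$

We show that

$$e^{\theta H(u)}\le1-\theta u\qquad(0\le u\le1).\tag{12}$$

Let $b=b(u)$ be the maximizer, and put $p=1/(1+b-u)$ and $q=1/(1+b)$. Then $H(0)=0$, $H'=-p$ and $p(0)=1$. For $u>0$ we have $b>0$, and hence $p+(T-1)q=T$. At $u=1$ this equation gives $b=T^{-1/2}$, so $H(1)=-L_T$.

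Differentiating the same equation, and using $p'=p^2(1-b')$, we obtain

$$b'=\frac{p^2}{p^2+(T-1)q^2},\qquad \big(e^{\theta H}\big)''=\theta p^2e^{\theta H}\,(\theta-1+b').$$

As $u$ increases, $b$ increases, so $q$ decreases and $p$ increases. Thus $b'$ increases. It follows that $d(u):=e^{\theta H(u)}-1+\theta u$ is concave on $[0,u_0]$ and convex on $[u_0,1]$ for some $u_0\in[0,1]$.

Since $d(0)=d'(0)=0$, we have $d\le0$ on $[0,u_0]$. Since $d(1)=0$ by (3), convexity gives $d\le0$ on $[u_0,1]$. This proves (12).

**Step 2.** Suppose that $y_1=\max_jy_j$ and $0\le v\le y_1$. We show that

$$F(v,y_2,\dots,y_T)\le F(\mathbf y)+(v-y_1)\,\partial_1F(\mathbf y).\tag{13}$$

Write $\mathbf w=\mathbf w(\mathbf y)$ and $u=w_1(y_1-v)$. Then $u\in[0,1]$, and $w_j\ge w_1$ for all $j$. The maximizer in (5) at the point $(v,y_2,\dots,y_T)$ is $\beta(\mathbf y)+\delta$ for some $\delta\ge0$. Using $T\ge\sum_jw_j$, we get

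$$\begin{aligned}
\Psi(v,y_2,\dots,y_T)-\Psi(\mathbf y)&=-T\delta+\sum_{j\ge2}\ln(1+\delta w_j)+\ln(1+\delta w_1-u)\\
&\le\sum_{j\ge2}\big[\ln(1+\delta w_j)-\delta w_j\big]-\delta w_1+\ln(1+\delta w_1-u).
\end{aligned}$$

The function $\ln(1+z)-z$ decreases on $[0,\infty)$, so replacing each $w_j$ by $w_1$ can only increase the last line. The result is the expression maximized in $H(u)$, evaluated at $b=\delta w_1$. By (12),

$$F(v,y_2,\dots,y_T)\le F(\mathbf y)(1-\theta u).$$

This is (13), because $\partial_1F=\theta w_1F$.

**Step 3.** Since $F$ is continuous, it suffices to prove (10) when the common law of the $Y_j$ has finite support. Let $Y$ have this law, with probabilities $p_v$ and largest value $\bar y$. If $Y$ is constant, then (10) follows from $\Psi(\mathbf y)\le\sum_jy_j$, so assume $\mu<\bar y$. For $t\in[\mu,\bar y]$ put

$$\pi(t):=\frac{t-\mu}{\mathbb E(t-Y)^+}=1-\frac{\mathbb E(Y-t)^+}{\mathbb E(t-Y)^+}.$$

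This function is continuous and nondecreasing, with $\pi(\mu)=0$ and $\pi(\bar y)=1$.

Let $P_t$ be the law of a variable that equals $\min\{Y,t\}$ with probability $\pi(t)$ and equals $t$ otherwise. Every $P_t$ has mean $\mu$ and is supported in $[0,t]$. Moreover, $P_\mu$ is the point mass at $\mu$, and $P_{\bar y}$ is the law of $Y$.

If $\phi$ is continuously differentiable and $t$ is not a support point of $Y$, then

$$\frac d{dt}\int\phi\,dP_t=\pi'(t)\sum_{v<t}p_v\,[\phi(v)-\phi(t)]+P_t(\{t\})\,\phi'(t).$$

The left side vanishes for $\phi(v)=v$. Using this to eliminate $P_t(\{t\})$ gives

$$\frac d{dt}\int\phi\,dP_t=\pi'(t)\sum_{v<t}p_v\,\big[\phi(v)-\phi(t)-(v-t)\phi'(t)\big].\tag{14}$$

Now let $J(t):=\int F\,dP_t^{\otimes T}$. This function is continuous, and it is differentiable except at finitely many points. By the product rule and the symmetry of $F$, the derivative $J'(t)$ is $T$ times the right side of (14) with

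$$\phi(v)=\int F(v,y_2,\dots,y_T)\,dP_t^{\otimes(T-1)}.$$

In this integral $y_2,\dots,y_T\le t$. Thus (13), applied with $y_1=t$, shows that every bracket in (14) is nonpositive. Hence $J$ is nonincreasing, and

$$\mathbb EF(\mathbf Y)=J(\bar y)\le J(\mu)=F(\mu,\dots,\mu)\le e^{\theta T\mu}.$$

This proves (10). For (11), subtract a constant so that $\min h=0$, and combine (9) with (10). $\square$

#### 3.1.3. The finite sample guarantee and its sharpness

We use the FKG inequality in the following form [16, 17]. Let $P$ be a product probability measure on a compact box in $\mathbb R^N$, and let $\varphi$ be continuous and supermodular. Then, under the probability measure proportional to $e^\varphi dP$, any two bounded nondecreasing measurable functions have nonnegative covariance.

**Theorem 2.** *Suppose that **A1** and **A2** hold.*

*(i) For every $n$, $\mathbf Q^*$, $\mathbf x\in X$ and $s>0$,*

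$$\Pr\{f(\mathbf x,\mathbf Q^*)>\hat f_s(\mathbf x)\}\le e^{-s}.$$

*(ii) Fix $T\ge2$ and $\theta>\theta_T$. Let all $T_a=T$, and replace the weights $\nu_a$ by $\theta T$. Then there are $\delta,\kappa>0$ and a distribution on $\{1,2\}$ with the following property. If all components have this distribution, the loss is $\sum_ac_a$ and $s=\kappa n$, then for all sufficiently large $n$ the disappointment of $\hat f_s$ is at least $e^{-(1-\delta)s}$.*

*Proof.* **Step 1.** Let $\mu:=\sum_a\mathbb EY_{a,1}=\sum_a\bar\gamma_a-f(\mathbf x,\mathbf Q^*)$. By Proposition 1,

$$\lambda\big(f(\mathbf x,\mathbf Q^*)-\hat f_{s,\lambda}(\mathbf x)\big)=\Phi(\lambda)-\lambda\mu-s.\tag{15}$$

Theorem 1 and the independence of the samples give

$$\mathbb E\,e^{\Phi(\lambda)}\le e^{\lambda\mu}.\tag{16}$$

Put $M(\lambda):=e^{\Phi(\lambda)}/\mathbb Ee^{\Phi(\lambda)}$. By (8), (15) and (16), disappointment implies that $M(\lambda)>e^s$ for some $\lambda>0$. By continuity, $\lambda$ can be taken rational. To prove (i), it is therefore enough to show that

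$$\Pr\Big\{\max_{k\le K}M_k>e^s\Big\}\le e^{-s},\qquad M_k:=M(\lambda_k),\tag{17}$$

for every finite sequence $0<\lambda_1<\dots<\lambda_K$.

**Step 2.** Regard $\Phi(\lambda)$ as a function of the independent variables $(Y_{a,j})$. It is nondecreasing and supermodular. By (6),

$$\Phi'(\lambda)=\frac1\lambda\sum_a\nu_a\big(1-\beta(\lambda\mathbf Y_a/\nu_a)\big),$$

which is also nondecreasing in $(Y_{a,j})$. Hence the ratio $M_{k+1}/M_k$ and the indicator of the event $A_k:=\{\max_{i\le k}M_i>e^s\}$ are both nondecreasing.

Apply the FKG inequality to these two functions under the probability measure $M_k\,dP$, where $P$ is the law of $(Y_{a,j})$. The ratio has mean one under this measure, so

$$\mathbb E\{M_{k+1}\mathbf 1_{A_k}\}\ge\mathbb E\{M_k\mathbf 1_{A_k}\}.$$

On $A_{k+1}\setminus A_k$ we have $M_{k+1}>e^s$. Induction on $k$ now gives $\mathbb E\{M_k\mathbf 1_{A_k}\}\ge e^s\Pr(A_k)$. Since $\mathbb EM_K=1$, this proves (17) and part (i).

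**Step 3.** For (ii), let $c_a=2$ with probability $p$ and $c_a=1$ otherwise. Then $Y_{a,j}\in\{0,1\}$ has mean $1-p$. Take $\lambda=\theta T$. By (8) and (15), disappointment occurs whenever $\sum_a\xi_a>s$, where the variables

$$\xi_a:=\theta\Psi(\mathbf Y_a)-\theta T(1-p)$$

are i.i.d. Since $\Psi(1,\dots,1)=T$ and $\Psi(0,1,\dots,1)=T-L_T$, we have

$$\mathbb Ee^{\xi_1}=1+Tp\,\big(e^{-\theta L_T}-1+\theta\big)+O(p^2)\qquad(p\to0).$$

By Lemma 1 we can fix $p$ such that $\Lambda:=\ln\mathbb Ee^{\xi_1}>0$.

Let $\bar\xi$ be the mean of $\xi_1$ under the tilted law with density $e^{\xi_1-\Lambda}$. The difference $\bar\xi-\Lambda$ is a relative entropy, so $\bar\xi\ge\Lambda$. Set $\kappa=\bar\xi-\Lambda/4$ and $s=\kappa n$. The event

$$B=\Big\{\Big|\sum_a\xi_a-n\bar\xi\Big|<n\Lambda/4\Big\}$$

implies disappointment, and its tilted probability tends to one. Undoing the tilt gives

$$\Pr(B)\ge(1-o(1))\,e^{n\Lambda-n\bar\xi-n\Lambda/4}=(1-o(1))\,e^{-s+n\Lambda/2}.$$

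The claim follows with $\delta=\Lambda/(4\bar\xi)$. $\square$

Smaller weights enlarge the ambiguity set, so (i) also holds with the simpler choice $\nu_a=T_a-\sqrt{T_a}$.

By rescaling the radius, Theorem 2 also determines the worst-case behavior of the unmodified rule (2). When all sizes equal $T$, its disappointment is at most $e^{-\theta_Ts}$, and no larger exponent holds uniformly in $n$. For $n=1$ the exponent is one [11], so the loss is caused by combining samples.

The theorem also yields an explicit bound of empirical Bernstein type; compare the one-sample bound in [18]. The proof is in the appendix.

**Corollary 1.** *Under **A1** and **A2**, let $\hat\mu_a$ and $\hat\sigma_a^2$ be the mean and the variance of $\gamma_a(\cdot,\mathbf x)$ under $\hat Q_a$. With probability at least $1-e^{-s}$,*

$$f(\mathbf x,\mathbf Q^*)\le\hat f_s(\mathbf x)\le\sum_a\hat\mu_a+\sqrt{2s\sum_a\frac{\hat\sigma_a^2}{\nu_a}}+s\max_a\frac{\bar\gamma_a-\hat\mu_a}{\nu_a}.$$

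The last term is a maximum over the samples, not a sum. No correction accumulates as $n$ grows.

### 3.2. The prescription rule and its optimality

Under **A3**, let $\rho:=s+\ln|X|$ and define

$$\hat{\mathbf x}_{DR}\in\operatorname*{argmin}_{\mathbf x\in X}\hat f_\rho(\mathbf x),\qquad\hat v_{DR}:=\hat f_\rho(\hat{\mathbf x}_{DR}).\tag{18}$$

By Theorem 2 and the union bound, $f(\mathbf x,\mathbf Q^*)\le\hat f_\rho(\mathbf x)$ holds for all $\mathbf x\in X$ with probability at least $1-e^{-s}$. So (18) is feasible.

We measure all rules against the quantities

$$m_s(\mathbf x):=\sup\Big\{f(\mathbf x,\mathbf Q)-f(\mathbf x,\mathbf Q^*):\ \sum_aT_aD(Q_a^*\Vert Q_a)\le s\Big\},$$

$$\Delta_s:=\min_{\mathbf x\in X}\{f(\mathbf x,\mathbf Q^*)-f^*+m_s(\mathbf x)\}.$$

They use the nominal distributions and the full sample sizes. The function $s\mapsto m_s(\mathbf x)$ is concave and nondecreasing, and it vanishes at zero.

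**Theorem 3.** *Suppose that **A1**–**A3** hold, and put $\underline\theta:=\min_a\theta_{T_a}$. For every $\mathbf Q^*$:*

*(i) the rule (18) satisfies*

$$\mathcal C(\hat v_{DR})\le\frac{s+1+\ln|X|}{\underline\theta\,s}\,\Delta_s;$$

*(ii) for every $\varepsilon\in(0,1)$, every feasible rule satisfies*

$$\Pr\{\hat v-f^*<(1-\varepsilon)^2\Delta_s\}\le|X|\,e^{-\varepsilon^2s}.$$

*Proof.* **Step 1.** Fix $\mathbf x$ and $\lambda$, and put $U=\hat f_{\rho,\lambda}(\mathbf x)$. Then $\hat v_{DR}\le U$, so

$$(\hat v_{DR}-f^*)^+\le U-f^*+(f(\mathbf x,\mathbf Q^*)-U)^+.$$

By (15), (16) and the inequality $u^+\le e^{\lambda u}/\lambda$, the last term has mean at most $1/\lambda$.

Let $\mathbf Q^\circ$ be the maximizer for $U$ constructed in Proposition 1. It is a measurable function of the data. Let $\bar Q_a=\mathbb EQ_a^\circ$. Since $\mathbb E\hat Q_a=Q_a^*$, joint convexity of the relative entropy gives $D(Q_a^*\Vert\bar Q_a)\le\mathbb ED(\hat Q_a\Vert Q_a^\circ)$. By additivity, $\mathbb Ef(\mathbf x,\mathbf Q^\circ)=f(\mathbf x,\bar{\mathbf Q})$. Therefore

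$$\mathcal C(\hat v_{DR})\le\sup_{\mathbf Q}\Big\{f(\mathbf x,\mathbf Q)+\frac{\rho+1-\sum_a\nu_aD(Q_a^*\Vert Q_a)}\lambda\Big\}-f^*.$$

Take the infimum over $\lambda$, and use Lagrangian duality and $\nu_a\ge\underline\theta T_a$. This gives

$$\mathcal C(\hat v_{DR})\le f(\mathbf x,\mathbf Q^*)-f^*+m_{(\rho+1)/\underline\theta}(\mathbf x).$$

Concavity of $m_s$ and minimization over $\mathbf x$ prove (i).

**Step 2.** Part (ii) is proved by a change of measure. Fix $\mathbf Q$ with $\sum_aT_aD(Q_a^*\Vert Q_a)\le(1-\varepsilon)s$. Put $R_a=\varepsilon Q_a^*+(1-\varepsilon)Q_a$ and $t=2\varepsilon/(1-\varepsilon)$. For $q>0$,

$$\big(\varepsilon+(1-\varepsilon)q\big)^{-t}\le1-t(1-\varepsilon)(q-1)+t(1-\varepsilon^2)(q-1-\ln q).\tag{19}$$

Indeed, the two sides have the same value and slope at $q=1$. The second derivative on the left is $t(1-\varepsilon^2)(\varepsilon+(1-\varepsilon)q)^{-2/(1-\varepsilon)}$. Since $\varepsilon+(1-\varepsilon)q\ge q^{1-\varepsilon}$, it is at most $t(1-\varepsilon^2)q^{-2}$, the second derivative on the right.

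Apply (19) to the density $q$ of the absolutely continuous part of $Q_a$ with respect to $Q_a^*$. Under $Q_a^*$ we have $\mathbb Eq\le1$ and $-\mathbb E\ln q=D(Q_a^*\Vert Q_a)$. The total coefficient of $q-1$ in (19) is positive, so

$$\mathbb E_{Q_a^*}\{(dQ_a^*/dR_a)^t\}\le1+tD(Q_a^*\Vert Q_a).$$

Thus the likelihood ratio $Z$ of the whole data set, for $\mathbf Q^*$ against $\mathbf R$, satisfies

$$\mathbb E_{\mathbf R}Z^{1+t}=\mathbb E_{\mathbf Q^*}Z^t\le e^{t(1-\varepsilon)s}.$$

**Step 3.** Fix $\mathbf x$, and let $B=\{\hat{\mathbf x}=\mathbf x,\ \hat v<f(\mathbf x,\mathbf R)\}$. Feasibility gives $\Pr_{\mathbf R}(B)\le e^{-s}$. By Hölder's inequality,

$$\Pr\nolimits_{\mathbf Q^*}(B)\le\big(\mathbb E_{\mathbf R}Z^{1+t}\big)^{1/(1+t)}\Pr\nolimits_{\mathbf R}(B)^{t/(1+t)}\le e^{-\varepsilon st/(1+t)}\le e^{-\varepsilon^2s}.$$

By additivity, the supremum of $f(\mathbf x,\mathbf R)$ over the admissible $\mathbf Q$ equals $f(\mathbf x,\mathbf Q^*)+(1-\varepsilon)m_{(1-\varepsilon)s}(\mathbf x)$. By concavity, this is at least $f^*+(1-\varepsilon)^2\Delta_s$. Passing to the limit along a maximizing sequence and summing over $\mathbf x\in X$ proves (ii). $\square$

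**Corollary 2.** *Under **A1**–**A3**, every feasible rule satisfies $\mathcal C(\hat v_{DR})\le K\,\mathcal C(\hat v)$ for all $\mathbf Q^*$, where*

$$K=\frac{s+1+\ln|X|}{s\,(1-T_{\min}^{-1/2})(1-\varepsilon)^2(1-|X|e^{-\varepsilon^2s})}$$

*and $\varepsilon\in(0,1)$ is any number with $|X|e^{-\varepsilon^2s}<1$. In particular:*

- *one can take $K\to1$ when $T_{\min}\to\infty$ and $s/\ln(2|X|)\to\infty$;*
- *for prediction, $K$ can be bounded by an absolute constant for all $s\ge1$ and all $T_a\ge2$.*

*Proof.* Combine Theorem 3 with Lemma 1. For the two special cases take $\varepsilon=(\ln(2|X|)/s)^{1/4}$ and $\varepsilon=1/2$, respectively. $\square$

The factor $K$ involves neither $n$, nor the supports, nor the distributions, nor the ratios of the sample sizes. No relation between $s$ and $T_{\min}$ is required.

When $X$ is very large or infinite, one may instead choose the decision on part of each sample and apply Theorem 2 to the remaining observations. This is feasible without the term $\ln|X|$, but we make no optimality claim for it.

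### 3.3. Nonadditive losses

We now replace **A2** by the following assumption.

- **A2′.** The components are independent: $f(\mathbf x,\mathbf Q)=\mathbb E_{Q_1\otimes\dots\otimes Q_n}\{\gamma(\mathbf c,\mathbf x)\}$, where $\gamma(\cdot,\mathbf x)$ is continuous.

This covers, for example, bottleneck costs, project completion times and the excess $(\mathbf c^\top\mathbf x-u)^+$ over a budget $u$. No complete observation of $\mathbf c$ is needed.

**Theorem 4.** *Under **A1** and **A2′**, for every $n$, $\mathbf Q^*$, $\mathbf x\in X$ and fixed $s,\lambda>0$,*

$$\mathbb E\exp\big(\lambda[f(\mathbf x,\mathbf Q^*)-\hat f_{s,\lambda}(\mathbf x)]\big)\le e^{-s}.$$

*In particular, the disappointment of $\hat f_{s,\lambda}$ is at most $e^{-s}$.*

*Proof.* For $k=0,\dots,n$ let

$$G_k:=\inf_{Q_1,\dots,Q_k}\Big\{-\lambda f(\mathbf x,Q_1,\dots,Q_k,Q_{k+1}^*,\dots,Q_n^*)+\sum_{a\le k}\nu_aD(\hat Q_a\Vert Q_a)\Big\}.$$

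Then $G_0=-\lambda f(\mathbf x,\mathbf Q^*)$ and $G_n=s-\lambda\hat f_{s,\lambda}(\mathbf x)$. Each $G_k$ is bounded and depends only on the first $k$ samples. It is measurable, being the minimum of a jointly lower semicontinuous function over a weakly compact set.

Condition on the first $k-1$ samples, and fix any $Q_1,\dots,Q_{k-1}$ with finite divergences. As a function of $Q_k$, the first term in braces equals $\mathbb E_{Q_k}h$ for a continuous function $h$. By (11), the conditional mean of $e^{G_k}$ is at most

$$\exp\Big(-\lambda f(\mathbf x,Q_1,\dots,Q_{k-1},Q_k^*,\dots,Q_n^*)+\sum_{a<k}\nu_aD(\hat Q_a\Vert Q_a)\Big).$$

Taking the infimum over $Q_1,\dots,Q_{k-1}$ shows that this conditional mean is at most $e^{G_{k-1}}$. Hence $\mathbb Ee^{G_n}\le e^{G_0}$, which is the stated inequality. The bound on the disappointment follows from Markov's inequality. $\square$

By the union bound, $\lambda$ may be chosen from a fixed set of $N$ values after seeing the data, if $\ln N$ is added to $s$. The next example shows that the penalty cannot be replaced by a constraint.

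**Example 2.** Let $\gamma=\prod_ac_a$, where the $c_a$ are uniform on $\{1,2\}$, and let all $T_a=T$. Write $\nu=\theta_TT$, and let $\bar c_a$ be the mean of sample $a$. Pinsker's inequality and the Cauchy–Schwarz inequality give

$$\ln\hat f_s\le\sum_a\ln\bar c_a+\sqrt{ns/(2\nu)}.$$

The logarithm of the true expected loss is $n\ln(3/2)$, while $\mathbb E\ln\bar c_a<\ln(3/2)$. For fixed $T$ and $s$, the law of large numbers shows that the disappointment of $\hat f_s$ tends to one as $n\to\infty$. $\square$

## 4. Computational aspects

### 4.1. Reduction to the nominal problem

Let $X\subseteq\{0,1\}^n$ and $\gamma_a=c_ax_a$. Write $\bar z_a=\max\mathcal S_a$, and let $\bar c_a$ be the mean of sample $a$. For a fixed multiplier, the penalized rule is linear in the decision:

$$\hat f_{\rho,\lambda}(\mathbf x)=\frac\rho\lambda+\tilde{\mathbf c}(\lambda)^\top\mathbf x,\qquad \tilde c_a(\lambda):=\max_Q\Big\{\mathbb E_Q\{c_a\}-\frac{\nu_a}\lambda D(\hat Q_a\Vert Q)\Big\}.$$

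Each $\tilde c_a(\lambda)$ is nondecreasing in $\lambda$ and lies in $[\bar c_a,\bar z_a]$. By (9), it is obtained from the univariate concave problem (5). We can therefore search over a single parameter, as in [19, 20]. Put $v_0=\min_X\bar{\mathbf c}^\top\mathbf x$, $\ v_1=\min_X\bar{\mathbf z}^\top\mathbf x$ and $W=v_1-v_0$.

**Proposition 2.** *In this binary linear setting, let $\varepsilon,\delta\in(0,1)$. By solving at most $3+\lceil\ln(1/\delta)/\ln(1+\varepsilon)\rceil$ linear problems over $X$, one obtains a feasible rule $(\hat{\mathbf x},\hat v)$ with*

$$\hat v\le\hat v_{DR}+\max\{\varepsilon(\hat v_{DR}-v_0),\ \delta W\}.$$

*Proof.* We have $v_0\le\hat v_{DR}\le v_1$, so we may assume $W>0$. Let $V(t)=t+\min_X\tilde{\mathbf c}(\rho/t)^\top\mathbf x$. By (8), $\hat v_{DR}=\inf_{t>0}V(t)$. Moreover, $V(t)\ge t+v_0$, and $V(t')\le V(t)+t'-t$ for $t'\ge t$.

Evaluate $V$ at the points $W(1+\varepsilon)^{-j}$ for $0\le j\le\lceil\ln(1/\delta)/\ln(1+\varepsilon)\rceil$. Return the smallest of these values and $v_1$, together with the corresponding decision. Then $\hat v\ge\hat f_\rho(\hat{\mathbf x})$, so the rule is feasible by the union bound used for (18).

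If $t>W$, then $V(t)>v_1\ge\hat v$. If $t\le W$, rounding $t$ up to the grid increases $V$ by at most $\max\{\varepsilon t,\delta W\}$, and $t\le V(t)-v_0$. Taking the infimum over $t$ completes the proof. $\square$

### 4.2. Comparison with the component-wise rule

The following comparison is available in closed form. Let $\mathcal S_a=\{1,2\}$, $T_a=T$ and $\mathbf x=\mathbf 1$, and suppose that every sample contains the two values equally often. A ball of radius $r$ then raises the mean of one component by $\frac12\sqrt{1-e^{-2r}}$.

The radii in equation form proposed in [3] are at least $s/T$. In our rule, convexity and symmetry show that each component uses the radius $s/(n\theta_TT)$. The margins over the sample average are therefore

$$\text{at least }\ \frac n2\sqrt{1-e^{-2s/T}}\qquad\text{and}\qquad\frac n2\sqrt{1-e^{-2s/(n\theta_TT)}},$$

respectively. For fixed $s$ and $n$, the ratio of these two expressions tends to $\sqrt n$ as $T\to\infty$. For $n=100$, $T=10$ and $e^{-s}=0.05$, they are about $33.6$ and $4.5$.

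This comparison concerns prediction under **A1**. The larger margin of [3] also protects against dependence between the samples and holds for all decisions at once.

## 5. Conclusion

For independent samples and an additive loss, relative entropy DRO admits an exact calibration that does not depend on the dimension. A sample of size $T$ must be counted as at most $\theta_TT$ observations, and this reduction suffices however many samples there are. The calibrated prediction rule is optimal for each instance up to a factor that tends to one, uniformly in the instance, as $s$ and $T_{\min}$ grow. The same is true of the prescription rule when $\ln|X|=o(s)$.

Several cases lie outside our results. We do not treat samples with an unknown dependence between them, which the model of [3] permits, or sample sizes that depend on the observed costs. At a fixed confidence level we prove optimality of the prediction rule only up to a constant factor. For nonadditive losses we prove validity but not optimality, and we do not know whether the multiplier can be optimized at no cost.

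## Appendix A. Supplementary material

**Proof of Lemma 1.** Put $z=T^{-1/2}\in(0,1)$, so that $L_T=z^{-1}-\ln z-(z^{-2}-1)\ln(1+z)$. The trapezoidal bound $\ln(1+z)\le z(2+z)/(2(1+z))$ gives $L_T\ge-\ln z+(1+z)/2$. Since $\ln(1/z)\le(z^{-1}-z)/2$, we obtain

$$(1-z)L_T\ge-\ln z+z\ln z+\frac{1-z^2}2\ge-\ln z.$$

The strictly convex function $\theta\mapsto e^{-\theta L_T}-1+\theta$ therefore vanishes at $0$, is nonpositive at $1-z$ and is positive at $1$. It has exactly one positive root, which lies in $[1-z,1)$, and it is positive beyond that root.

Finally, $L_T=\frac12\ln T+\frac12+o(1)$, so $(1-\theta_T)L_T\to0$. By (3),

$$1-\theta_T=e^{-L_T}e^{(1-\theta_T)L_T}\sim(\mathrm eT)^{-1/2}.\qquad\square$$

**Proof of Corollary 1.** The first inequality is Theorem 2, and the second is deterministic. Put $\bar Y_a=\bar\gamma_a-\hat\mu_a$, $\ B=\max_a\bar Y_a/\nu_a$ and $V=\sum_a\hat\sigma_a^2/\nu_a$.

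For $\lambda B<1$, take $\beta=1-\lambda\bar Y_a/\nu_a$ in (5). The numbers $u_j=\lambda(\bar Y_a-Y_{a,j})/\nu_a$ sum to zero and are at most $\lambda B$. They therefore satisfy $\ln(1-u_j)\ge-u_j-u_j^2/(2(1-\lambda B))$. Summing over $j$ and $a$, and using (8), we get

$$\hat f_{s,\lambda}(\mathbf x)\le\sum_a\hat\mu_a+\frac s\lambda+\frac{\lambda V}{2(1-\lambda B)}.$$

With $1/\lambda=B+t$, the last two terms equal $sB+st+V/(2t)$. Their infimum over $t>0$ is $sB+\sqrt{2sV}$. $\square$
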